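# On the Optimal Length of Adaptive Tests with Stochastic Binary Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

An ability parameter is to be estimated within a margin $\epsilon$, with failure probability at most $\delta$, from binary responses to adaptively chosen questions. Kim, Ahn and Min identified the leading term of the required test length when first $\delta\to0$ and then $\epsilon\to0$. We determine the minimax length up to a bounded number of questions, in both the fixed-budget and the fixed-confidence setting. The bound is uniform over all $\delta\le1/2$ and all $\epsilon$ below a model-dependent threshold. For every smooth response model with a unique nondegenerate Fisher-optimal query, the length is $n+\kappa\log n+O(1)$, with explicit $n$ and $\kappa$. The two settings share $n$ but in general have different coefficients $\kappa$, which gives the value of sequential stopping. Both optima are attained by a Robbins–Monro recursion, with a step size specific to the setting, combined with a likelihood interval. We also identify the regime in which tracking Fisher information is optimal to this precision.

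## 1 Introduction

An adaptive test chooses each question in light of the answers already given. The same design problem arises in educational measurement, dose finding and preference elicitation, where every response is costly. The basic quantity is therefore the test length: the number of questions needed to locate an unknown ability within a margin $\epsilon$ with probability at least $1-\delta$.

Kim, Ahn and Min (2025) studied this quantity when a candidate of ability $\theta$ solves a question of difficulty $x$ with probability $f(\theta-x)$. Their algorithm `FIT-Q` tracks the question of maximal Fisher information $I$. It needs about $2\log(1/\delta)/(I\epsilon^2)$ questions, whether the length is fixed in advance or set by a stopping rule. Their optimality statements send $\delta\to0$ first and $\epsilon\to0$ afterwards, and they ask for the joint behavior, or for bounds that are uniform in the parameters. Much is lost in the iterated limit. It assigns no cost to learning where to ask and no value to stopping early, and it says nothing about a fixed level such as $\delta=0.05$.

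In this paper, we determine the optimal length up to an additive constant that depends on neither $\epsilon$ nor $\delta$. Let $2b_\delta$ be the upper $\delta$-quantile of the $\chi^2_1$ distribution. For the logistic (Rasch) model, with $n=b_\delta/\log\cosh(\epsilon/2)$, the optimal fixed-budget and fixed-confidence lengths are

$$
T^{\rm FB}=n+\frac{\sinh^2(\epsilon/2)}{2\log\cosh(\epsilon/2)}\log n+O(1),\qquad
T^{\rm FC}=n+\frac{\tanh^2(\epsilon/2)}{2\log\cosh(\epsilon/2)}\log n+O(1),\tag{1}
$$

uniformly over $\epsilon\le\epsilon_0$ and $\delta\le1/2$.

Our contributions are as follows.

1. *Optimal length up to an additive constant.* We prove the analogue of (1) for general smooth models, including models with guessing. A single formula covers the central, moderate-deviation and large-deviation regimes. It also gives the minimax failure probability up to a factor $1+O(\epsilon^2)$, including its exact polynomial order in the budget.

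2. *The cost of learning and the value of stopping.* The logarithmic term is the unavoidable cost of not knowing which question to ask. A test that may stop pays the mean of its tracking loss, whereas a test of fixed length pays an exponential moment. We solve both problems, and their difference is the value of stopping.

3. *The range of optimality of Fisher tracking.* The Robbins–Monro form of Fisher tracking loses $O(1+\epsilon^2\log(1/\delta))$ questions. This order cannot be improved in general.

### 1.1 Literature review

**Computerized adaptive testing.** The closest work is Kim, Ahn and Min (2025), whose model and two objectives we adopt. First-order theory for adaptive binary designs includes Wu (1985), Chang and Ying (2009), Kipnis and Duchi (2022) and, for multidimensional abilities, Lee and Li (2026). Bartroff, Finkelman and Lai (2008) and Bassamboo et al. (2020) treat classification relative to given cut scores. We know of no earlier result that determines the length of an adaptive estimation test to within a constant.

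**Stochastic approximation.** Lai and Robbins (1979) showed that the recursion of Robbins and Monro (1951) can keep the cumulative squared tracking error logarithmic. Lower bounds of this order are commonly proved with the van Trees inequality (Gill and Levit, 1995; Keskin and Zeevi, 2014), and we follow that approach. Our fixed-budget step size is found by the quadratic calculation familiar from risk-sensitive control (Whittle, 1981). The new step is to convert tracking loss into failure probability with error equivalent to $O(1)$ questions, for every design and at every confidence level.

**Fixed-width confidence intervals.** For i.i.d. data, this subject goes back to Chow and Robbins (1965), with second-order results by Simons (1968) and Woodroofe (1977). Intervals whose endpoints have equal likelihood, and their link to Chernoff information, appear in Huber (1968) and Sievers (1978). Our posterior calculation uses the signed-root argument of Bickel and Ghosh (1990).

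**Best-arm identification and active testing.** For two simple hypotheses, adaptivity does not improve the Chernoff exponent (Hayashi, 2009). For best-arm identification with a fixed budget, there need not be any algorithm with the best exponent on all instances (Degenne, 2023; Goldberger, 2026). In sequential testing among finitely many hypotheses, tied nearest alternatives can produce corrections of order $\sqrt{\log(1/\delta)}$ (Fellouris and Tartakovsky, 2013; see arXiv:2612.34882 for adaptive designs). No such term occurs here, because the reported interval can move to balance its two endpoints.

### 1.2 Paper organization

Section 2 states the problem, Section 3 describes the algorithm, and Section 4 gives the results. Section 5 compares the formulas with published simulations, and Section 6 concludes. Complete proofs are in Appendices A–D.

### 1.3 Notation

We write $d(p\mid q)$ for the Kullback–Leibler divergence between Bernoulli laws, and $\mathrm{proj}_A$ for projection onto an interval $A$. Let $\Psi(x)=\mathbb P(\chi_1^2>2x)$, so that $\Psi(b_\delta)=\delta$. The positive constants $c,K$ may change from line to line. They, the threshold $\epsilon_0$, and the constants in $O(\cdot)$ and $\asymp$ depend only on the model $(f,\Theta,\mathcal X)$.

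## 2 Problem Setup

The ability $\theta$ lies in $\Theta=[-L,L]$, with $L>0$. At time $t$ the decision-maker asks a question $X_t$ from a compact interval $\mathcal X$ and observes $Y_t\in\{0,1\}$.

**Random response model.** Given the past, $Y_t=1$ with probability $f(\theta-X_t)$. We write

$$
p(y\mid z)=f(z)^y(1-f(z))^{1-y},\qquad \psi=\log\frac f{1-f},\qquad h=\frac{f'^2}{f(1-f)}.
$$

**Assumption 1.**

(a) The known function $f:\mathbb R\to(0,1)$ is infinitely differentiable, and $f'>0$.

(b) The Fisher information $h$ has a unique maximizer $z_*$, and $h''(z_*)<0$. We put $I=h(z_*)$.

(c) The interior of $\mathcal X$ contains $\Theta-z_*$.

The logistic model, the probit model and the logistic model with guessing satisfy (a) and (b). Neither symmetry nor log-concavity is required.

**Decision process.** An algorithm consists of a query rule, an almost surely finite stopping time $\tau$ and a prediction $\hat\theta$. All three may be randomized. It is *correct* if $\mathbb P_\theta(|\hat\theta-\theta|>\epsilon)\le\delta$ for every $\theta\in\Theta$.

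**Fixed-budget (FB) setting.** $T^{\rm FB}$ is the least $T$ for which some correct algorithm has $\tau=T$.

**Fixed-confidence (FC) setting.** $T^{\rm FC}$ is the infimum of $\sup_{\theta\in\Theta}\mathbb E_\theta\tau$ over correct algorithms.

The interval $\Theta$ may be arbitrarily short, and it affects only the constants. Our lower bounds therefore also hold locally.

## 3 Proposed Algorithm

Our algorithm, `LIT-Q`, combines a likelihood interval with tracking queries.

### 3.1 Chernoff Information

For $s\in[0,1]$ and $z\in[-L-2,L+2]-\mathcal X$, let

$$
\mathsf C(s,z)=-\log\sum_{y\in\{0,1\}}p(y\mid z-\epsilon)^s\,p(y\mid z+\epsilon)^{1-s}.\tag{2}
$$

For small $\epsilon$ this function has a unique maximizer (Lemma 1), which we denote from now on by $(s,z_\epsilon)$. Put

$$
C=\mathsf C(s,z_\epsilon),\qquad a=-\partial_z^2\mathsf C(s,z_\epsilon),\qquad n=b_\delta/C.
$$

Let $\tilde f$ be the response function whose logit at $z$ is $s\psi(z-\epsilon)+(1-s)\psi(z+\epsilon)$. The target success probability is $q=\tilde f(z_\epsilon)$, and the target ability–difficulty gap is $z_\circ=f^{-1}(q)$. With $v=q(1-q)$ and $\tilde g=\tilde f'(z_\epsilon)$, define two slopes

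$$
g_{\rm FB}=\tilde g-av/\tilde g,\qquad g_{\rm FC}=f'(z_\circ),\tag{3}
$$

and set

$$
\beta(g)=a-\frac{(g-\tilde g)^2}{v},\qquad \gamma(g)=\frac{v\beta(g)}{2g^2},\qquad \gamma_{\rm FB}=\gamma(g_{\rm FB}),\qquad \gamma_{\rm FC}=\gamma(g_{\rm FC}).\tag{4}
$$

Completing the square in $1/g$ gives

$$
\gamma_{\rm FB}-\gamma(g)=\frac{\tilde g}{2g_{\rm FB}}\Big(1-\frac{g_{\rm FB}}g\Big)^2.\tag{5}
$$

In the logistic model, $s=q=\frac12$, $\tilde f=f$, $C=\log\cosh(\epsilon/2)$ and $a=\frac14\tanh^2(\epsilon/2)$. Hence $\gamma_{\rm FB}=\frac12\sinh^2(\epsilon/2)$ and $\gamma_{\rm FC}=\frac12\tanh^2(\epsilon/2)$.

### 3.2 `LIT-Q` Algorithm

Fix $\sigma\in(0,1/3]$ with $[-L-5\sigma,L+5\sigma]-z_*\subset\mathcal X$. Let $\Theta_1=[-L-3\sigma,L+3\sigma]$ and $\Theta_2=[-L-2,L+2]$.

> **Algorithm 1** (`LIT-Q`). Input: $\epsilon$, and either a budget $T$ (FB) or a level $\delta$ (FC).
>
> 1. Set $g=g_{\rm FB}$ or $g=g_{\rm FC}$, according to the setting.
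> 2. Draw $U$ from a fixed smooth density on $\mathbb R$ supported in $[-\sigma,\sigma]$. Set $X_1=U-z_\circ$.
> 3. For $t=1,2,\dots$, ask $X_t$, observe $Y_t$, and compute $X_{t+1}$ by (6).
> 4. Stop at $\tau=T$ (FB) or at the time (8) (FC). Report $\hat\theta_\tau$.

**Query rule.** The questions follow the projected Robbins–Monro recursion

$$
X_{t+1}=\mathrm{proj}_{\Theta_1+U-z_\circ}\Big(X_t+\frac{Y_t-q}{g\,t}\Big).\tag{6}
$$

The random shift $U$ removes the lattice effects caused by binary data.

**Prediction rule.** Let $\ell_t(\vartheta)=\sum_{i\le t}\log p(Y_i\mid\vartheta-X_i)$. With $\vartheta$ and $\alpha$ ranging over $\Theta_2+U$, define

$$
Z_t=\max_\alpha\Big\{\max_\vartheta\ell_t(\vartheta)-\sup_{|\vartheta-\alpha|>\epsilon}\ell_t(\vartheta)\Big\},\tag{7}
$$

and let $\hat\theta_t$ be the smallest maximizing $\alpha$. Typically $\hat\theta_t$ is the solution of $\ell_t(\hat\theta_t-\epsilon)=\ell_t(\hat\theta_t+\epsilon)$.

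**Stopping rule** (FC setting only). For model-dependent constants $B_0$ and $B$,

$$
\tau=\min\{t\ge n/B_0:\ Z_t\ge b_\delta+B\epsilon^2\}\wedge\lceil B_0n\rceil.\tag{8}
$$

### 3.3 Remark: Why the Step Sizes Differ

The following heuristic guides the proofs. After $t$ questions, the posterior failure probability is about $\Psi(Z_t)$, which is roughly $e^{-Z_t}$. The statistic $Z_t$ is about $Ct$ minus a tracking loss.

A test that may stop waits until $Z_t$ reaches $b_\delta$, so it pays the mean of the loss. A test of fixed length pays its exponential moment. That moment is dominated by response sequences that mimic a different response function. By (5), the least favorable slope for such a function is $g_{\rm FB}$, and the optimal step size is the efficient one for that slope.

## 4 Theoretical Analysis

All results hold under Assumption 1, for all $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/2$.

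### 4.1 Optimality of `LIT-Q` in Fixed-Budget Setting

**Theorem 1** (Universal performance limit in FB setting). *Every correct algorithm with budget $T$ satisfies*

$$
T\ge n+\frac{\gamma_{\rm FB}}C\log n-K.
$$

**Theorem 2** (Performance of `LIT-Q` in FB setting). *`LIT-Q` is correct for some budget*

$$
T\le n+\frac{\gamma_{\rm FB}}C\log n+K.
$$

*Proof sketch.* Lemma 4 reduces the failure probability to $\mathbb E\Psi(Z_T)$, up to a factor $1+O(\epsilon^2)$. Lemma 5 replaces $Z_T$ by a sum over questions. For the lower bound, we change measure to a response function with slope $g_{\rm FB}$ and apply the van Trees inequality to each query. For the upper bound, a quadratic potential cancels the tracking loss in the one-step exponential moment. Details are in Appendix B.

**Corollary 1.** *Uniformly over $\epsilon\le\epsilon_0$ and $T\ge1/C$, the minimax failure probability with budget $T$ is*

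$$
(1+O(\epsilon^2))\,\Psi(CT-\gamma_{\rm FB}\log T).
$$

*For fixed $\epsilon$, it is therefore of exact order $T^{\gamma_{\rm FB}-1/2}e^{-CT}$.*

*Proof.* Apply Theorems 1 and 2 with $b_\delta=CT-\gamma_{\rm FB}\log T\pm K'\epsilon^2$ for a large constant $K'$. Then $T/2\le n\le T$, and $\log\Psi$ has bounded derivative in this range by (9). ∎

### 4.2 Optimality of `LIT-Q` in Fixed-Confidence Setting

**Theorem 3** (Universal performance limit in FC setting). *Every correct algorithm satisfies*

$$
\sup_{\theta\in\Theta}\mathbb E_\theta\tau\ge n+\frac{\gamma_{\rm FC}}C\log n-K.
$$

**Theorem 4** (Performance of `LIT-Q` in FC setting). *For suitable constants $B_0,B$, `LIT-Q` is correct and*

$$
\sup_{\theta\in\Theta}\mathbb E_\theta\tau\le n+\frac{\gamma_{\rm FC}}C\log n+K.
$$

*Proof sketch.* The same reduction holds at stopping times. Convexity of $\Psi$ forces $\mathbb EZ_\tau\ge b_\delta-O(\epsilon^2)$ and penalizes very early stopping. Wald's identity converts this into a bound on $\mathbb E\tau$. The rule (8) overshoots its threshold by only $O(\epsilon^2)$ on average. Details are in Appendix C.

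**Corollary 2** (Optimal length). *In each setting, with the corresponding $\gamma$, the optimal length is $n+(\gamma/C)\log n+O(1)$. Consequently,*

$$
T^{\rm FB}-T^{\rm FC}=\frac{\tilde g}{2Cg_{\rm FB}}\Big(1-\frac{g_{\rm FB}}{g_{\rm FC}}\Big)^2\log n+O(1).
$$

The last coefficient is $O(\epsilon^2)$, and is asymptotic to $\epsilon^2/4$ in the logistic model. Thus stopping can save an unbounded number of questions, but only when $\epsilon^2\log\log(1/\delta)$ is unbounded above.

Two limits are worth recording. For fixed $\delta$ and $\epsilon\to0$, both lengths equal

$$
\frac{2b_\delta}{I\epsilon^2}+\frac{|h''(z_*)|}{I^2}\log\frac1\epsilon+O_\delta(1).
$$

For fixed $\epsilon$ and $\delta\to0$, they equal

$$
\frac1C\Big\{\log\frac1\delta+\Big(\gamma-\frac12\Big)\log\log\frac1\delta\Big\}+O_\epsilon(1).
$$

### 4.3 Optimality of Tracking Fisher Information

Replace $(z_\circ,q,g)$ in the query rule of `LIT-Q` by $(z_*,f(z_*),f'(z_*))$. The result is the Robbins–Monro form of Fisher tracking discussed by Kim, Ahn and Min. Let $T_F$ be the optimal length among correct algorithms with this query rule, and let $T_{\rm opt}$ be the unrestricted optimum.

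**Theorem 5** (Cost of Fisher tracking). *In each setting,*

$$
c\,n\,(z_\circ-z_*)^2-K\ \le\ T_F-T_{\rm opt}\ \le\ K\big(1+\epsilon^2\log(1/\delta)\big).
$$

We always have $z_\circ-z_*=O(\epsilon^2)$ and $n\epsilon^4\asymp\epsilon^2\log(1/\delta)$. In asymmetric models the first order can be attained. For example, if $\psi(z)=z+\alpha\tanh^4z$ with small $\alpha\neq0$, then $z_*=0$, and Taylor expansion of (2) gives $z_\circ=16\alpha\epsilon^2+O(\epsilon^4)$. For such models, Fisher tracking is within a bounded number of questions of the optimum if and only if $\epsilon^2\log(1/\delta)$ stays bounded.

## 5 Numerical Illustration

We ran no new experiments. The tables compare our formulas, with the $O(\cdot)$ terms dropped, against the simulations of Kim, Ahn and Min for the logistic model at $\epsilon=0.2$ and $\theta=0$. The comparison is only illustrative, since we have not computed $K$ or $\epsilon_0$.

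**Fixed-budget setting** (failure probability).

| $T$ | 200 | 400 | 600 | 800 | 1000 |
|---|---|---|---|---|---|
| `FIT-Q`, reported | .16417 | .04815 | .01516 | .00465 | .00149 |
| $\Psi(CT-\gamma_{\rm FB}\log T)$ | .1633 | .0473 | .0149 | .0049 | .0016 |
| $\Psi(CT)$ | .1576 | .0457 | .0144 | .0047 | .0016 |

The full formula is within two Monte Carlo standard errors at every budget. Without the logarithmic term, it is off by more than five standard errors at $T=200$.

**Fixed-confidence setting** (expected length).

| $\delta$ | $5\cdot10^{-2}$ | $5\cdot10^{-3}$ | $5\cdot10^{-4}$ | $5\cdot10^{-5}$ |
|---|---|---|---|---|
| `FIT-Q`, reported | 791.5 | 1280.9 | 1770.2 | 2259.5 |
| $n+(\gamma_{\rm FC}/C)\log n$ | 391 | 796 | 1221 | 1655 |

Most of this gap comes from the stopping threshold. At $\delta=0.05$, `FIT-Q` uses $\log(2/\delta)\approx3.69$, whereas $b_\delta\approx1.92$.

## 6 Conclusion

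We determined the optimal length of an adaptive test up to a bounded number of questions, jointly in the margin and the confidence level, with and without sequential stopping.

Three limitations remain. First, the constants, including those in (8), are not explicit, and $\epsilon$ must lie below a model-dependent threshold. Second, Assumption 1(b) excludes models with two Fisher-optimal queries, such as the algebraic-4 model of Kim, Ahn and Min. Finally, Lemma 5 relies on binary responses and a scalar ability, so graded responses and multidimensional abilities need further ideas.

# Appendix

## A Preliminary Analysis

Every query rule is regarded as running forever, even after the test stops, and $\mathcal F_t$ contains the first $t$ responses and all internal randomization. The true ability $\theta$ lies in $\Theta_1$. We compute (7) with $U=0$, and we analyze `LIT-Q` with $U=0$ until Lemma 4(ii) is invoked. All arguments of $f$ stay in a fixed compact set. The threshold $\epsilon_0$ is decreased finitely many times without comment.

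Write $b=b_\delta$, and note that $b\ge b_{1/2}>1/5$. The letter $g$ denotes either slope in (3), with $\beta=\beta(g)$ and $\gamma=\gamma(g)$.

The representation $\Psi(x)=\pi^{-1/2}e^{-x}\int_0^\infty e^{-y}(x+y)^{-1/2}dy$ gives

$$
1\le\eta(x):=-(\log\Psi)'(x)\le1+\frac1{2x},\qquad 0\le(\log\Psi)''(x)\le\frac3{4x^2},\qquad \Psi(x)\ge\frac{e^{-x}}{\sqrt{\pi(1+x)}}.\tag{9}
$$

### A.1 A single question

The tracking error is $\xi_t=\theta-X_t-z_\circ$. Define

$$
F(\xi)=f(z_\circ+\xi),\qquad \tilde F(\xi)=\tilde f(z_\epsilon+\xi),\qquad F_g(\xi)=F(g\xi/g_{\rm FC}).
$$

All three equal $q$ at $\xi=0$. Let $p_\xi$ and $\tilde p_\xi$ be the Bernoulli laws with means $F(\xi)$ and $\tilde F(\xi)$. Put $l(y,\xi)=\log p_\xi(y)$, $u=z_\epsilon-z_\circ$, and

$$
w(y,\xi)=l(y,\xi)-s\,l(y,\xi+u-\epsilon)-(1-s)\,l(y,\xi+u+\epsilon),
$$

$$
r(\xi)=C-\mathsf C(s,z_\epsilon+\xi),\qquad \rho_g(\xi)=r(\xi)-d\big(F_g(\xi)\mid\tilde F(\xi)\big).
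$$

The definitions give the identity

$$
C-w(y,\xi)=r(\xi)+\log\frac{\tilde p_\xi(y)}{p_\xi(y)}.\tag{10}
$$

In particular, $w(y,0)=C$ for both values of $y$.

**Lemma 1.** *The maximizer of (2) is unique and interior, and*

$$
s=\tfrac12+O(\epsilon),\qquad C=\tfrac12I\epsilon^2+O(\epsilon^4),\qquad a=\tfrac12|h''(z_*)|\epsilon^2+O(\epsilon^4).
$$

*The points $z_\epsilon,z_\circ$ are $z_*+O(\epsilon^2)$, and the slopes $\tilde g,g_{\rm FB},g_{\rm FC}$ are $f'(z_*)+O(\epsilon^2)$. The functions $w$, $\tilde F-F$ and $F_g-F$ are $O(\epsilon^2)$, as is each of their $\xi$-derivatives. Finally, on the range of $\xi_t$,*

$$
r(\xi)=\tfrac a2\xi^2+O(\epsilon^2|\xi|^3),\qquad \rho_g(\xi)=\tfrac\beta2\xi^2+O(\epsilon^2|\xi|^3),\qquad \rho_g(\xi)\ge c\epsilon^2\xi^2.\tag{11}
$$

*Proof.* By Taylor's theorem, $\epsilon^{-2}\mathsf C(s,z)$ extends smoothly to $\epsilon=0$, where it equals $2s(1-s)h(z)$. This limit has a unique maximizer $(\frac12,z_*)$, with negative definite Hessian. By compactness and the implicit function theorem, the maximizer is unique and smooth in $\epsilon$ for small $\epsilon$, and $r(\xi)\ge c\epsilon^2\xi^2$. The symmetry $(s,\epsilon)\mapsto(1-s,-\epsilon)$ makes $z_\epsilon$, $C$ and $a$ even in $\epsilon$. This gives their expansions and that of $r$.

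Since $s=\frac12+O(\epsilon)$, every smooth $\phi$ satisfies

$$
s\phi(z-\epsilon)+(1-s)\phi(z+\epsilon)=\phi(z)+O(\epsilon^2).
$$

Applying this to $\psi$ gives $u=O(\epsilon^2)$. Applying it to $\psi$, $l$ and their derivatives gives the claims about the slopes and the three functions. It follows that

$$
d\big(F_g(\xi)\mid\tilde F(\xi)\big)=\frac{(g-\tilde g)^2}{2v}\xi^2+O(\epsilon^4|\xi|^3)=O(\epsilon^4\xi^2),
$$

which completes (11). ∎

Thus $C$, $\beta$ and $\gamma$ are all of exact order $\epsilon^2$. Also $n\ge c\epsilon^{-2}$, and $1/\delta\le e^{K\epsilon^2n}$ by (9).

### A.2 The likelihood

Put

$$
S_t=\ell_t'(\theta),\qquad V_t=\sum_{i\le t}|\xi_i|,\qquad W_t=\sum_{i\le t}w(Y_i,\xi_i).
$$

Let $c_0,r_0>0$ be the small constants chosen in the proof of Lemma 2. Call time $t$ *regular* if the following hold:

- $\ell_t$ increases and then decreases on $\Theta_2$;
- its mode $m=m_t$ satisfies $[m-r_0,m+r_0]\subset\Theta_2$;
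- $\ell_t''\le-c_0t$ on this interval.

At a regular time, $[\hat\theta_t-\epsilon,\hat\theta_t+\epsilon]$ is the level set $\{\ell_t\ge\ell_t(m)-Z_t\}$ in $\Theta_2$. Writing $D(\alpha)=\ell_t(\alpha+\epsilon)-\ell_t(\alpha-\epsilon)$, we then have

$$
c\epsilon^2t\le Z_t\le K\epsilon^2t,\qquad D(\hat\theta_t)=0,\qquad D'(\alpha)\le-2c_0\epsilon t\quad\text{for }|\alpha-m|\le r_0/2.\tag{12}
$$

Let $N_0=\lceil n/B_0\rceil$ and $N_1=\lceil B_0n\rceil$. Fix $B_0$ so large that, whenever the times concerned are regular,

$$
Z_{N_0}\le b/2,\qquad Z_{N_1}\ge2b,\qquad\text{and also}\qquad CN_0\le b^2/8.\tag{13}
$$

Note that $1/t=O(\epsilon^2)$ for $t\ge N_0$. Let $G$ be the event that every $t\ge N_0$ is regular and has $|m_t-\theta|\le\sqrt\epsilon$.

**Lemma 2.** *For every query rule, $\mathbb P_\theta(G^c)\le e^{-c\epsilon n}$.*

*Proof.* We have

$$
\ell_t'(\vartheta)=\sum_i\{Y_i-f(\vartheta-X_i)\}\psi'(\vartheta-X_i),
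$$

$$
\ell_t''(\vartheta)=\sum_i\{Y_i-f(\vartheta-X_i)\}\psi''(\vartheta-X_i)-\sum_ih(\vartheta-X_i).
$$

Replace $Y_i$ by $f(\theta-X_i)$. For small $c_0,r_0$, the second expression is then at most $-2c_0t$ when $|\vartheta-\theta|\le2r_0$. The first has the sign of $\theta-\vartheta$ and modulus at least $c_1t$ when $|\vartheta-\theta|\ge r_0$, for some $c_1>0$.

The replacement errors are martingales with bounded increments, and they are $Kt$-Lipschitz in $\vartheta$. By Azuma's inequality on a fixed finite grid, they are uniformly smaller than $\min(c_0,c_1)t$ outside an event of probability $Ke^{-ct}$. In that case $t$ is regular, $|m_t-\theta|\le r_0$, and hence $|m_t-\theta|\le|S_t|/(c_0t)$.

Azuma's inequality also gives $\mathbb P_\theta(|S_t|>c_0t\sqrt\epsilon)\le2e^{-c\epsilon t}$. Sum over $t\ge N_0$ and use $\epsilon n\ge c/\epsilon$. ∎

Consequently, for any fixed $K'$ and small enough $\epsilon_0$,

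$$
n^{K'}e^{K'\epsilon^2n}\,\mathbb P_\theta(G^c)\le\epsilon^4,\qquad\text{and in particular}\qquad \mathbb P_\theta(G^c)\le\epsilon^4\delta.\tag{14}
$$

**Lemma 3.** *At a regular time $t\ge N_0$ there is a number $\mathcal N\asymp t^{-1/2}e^{\ell_t(m)}$ with the following property. For every $\mu$ supported in $\Theta_2$ with $C^2$ norm at most $K$,*

$$
\int\mu e^{\ell_t}=\mathcal N\{\mu(m)+O(\epsilon^2)\},\qquad \int_{|\vartheta-\hat\theta_t|>\epsilon}\mu e^{\ell_t}=\mathcal N\,\Psi(Z_t)\{\mu(m)+O(\epsilon^2)\}.
$$

*Both statements remain true if the integrals are restricted to $[m-r_0,m+r_0]$.*

*Proof.* On this interval write $\ell_t(m)-\ell_t(\vartheta)=ty^2/2$, where

$$
y=(\vartheta-m)\Big\{-\frac2t\int_0^1(1-x)\,\ell_t''\big(m+x(\vartheta-m)\big)\,dx\Big\}^{1/2}.
$$

The expression in braces is at least $c_0$ and has bounded derivatives. Moreover, $dy/d\vartheta=-\ell_t'(\vartheta)/(ty)\in[c,K]$. The inverse map $\vartheta(y)$ therefore has three bounded derivatives on $|y|\le y_0:=r_0\sqrt{c_0}$. The even part of $\mu(\vartheta(y))\vartheta'(y)$ is thus $\vartheta'(0)\{\mu(m)+O(y^2)\}$.

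Set $\mathcal N=e^{\ell_t(m)}\vartheta'(0)\sqrt{2\pi/t}$, and integrate over the symmetric region $ty^2/2>x$, with $x=0$ or $x=Z_t$. Since $\eta\ge1$ in (9), the Gaussian conditional mean of $y^2$ on this region is at most $(2x+2)/t=O(\epsilon^2)$.

By unimodality, everything beyond $|y|=y_0$ contributes $O(e^{\ell_t(m)-ct})$, and so do the Gaussian tails. By (9) and (12), this is $O(\epsilon^2\mathcal N\Psi(Z_t))$. ∎

**Lemma 4** (Reduction to $\Psi(Z_\tau)$). *Suppose $\tau\ge N_0$.*

*(i) There is an absolutely continuous density $\nu$ on $\Theta$, vanishing at the endpoints and with Fisher information at most $K$, such that every correct algorithm satisfies*

$$
\mathbb E_\nu[\Psi(Z_\tau);G]\le(1+K\epsilon^2)\delta.
$$

*(ii) For every ability in $\Theta$, the failure probability of `LIT-Q` is at most*

$$
(1+K\epsilon^2)\sup_{\theta\in\Theta_1}\mathbb E_\theta[\Psi(Z_\tau);G]+K\epsilon^4\delta,
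$$

*where the expectation is computed with $U=0$. The same holds for the Fisher-tracking variant.*

*Proof.* (i) Use the prior $\mu(\vartheta)\propto(L^2-\vartheta^2)_+^4$. It is log-concave, and $\mu^{1/4}$ is Lipschitz. Consider a regular history at time $t=\tau$ with $\mu(m)\ge A\epsilon^2$, where $A$ is a large constant. On $|\vartheta-m|\le\sqrt\epsilon$ we have $\mu\asymp\mu(m)$ and $|(\log\mu)'|\le K\mu(m)^{-1/2}$.

Let $P$ be the restriction of $\mu e^{\ell_t}$ to $[m-r_0,m+r_0]$, which is log-concave. Put

$$
E(\alpha)=\int_{|\vartheta-\alpha|>\epsilon}P,\qquad \zeta=\epsilon\,\mu(m)^{-1/2}\le1.
$$

Then $E'(\alpha)=P(\alpha-\epsilon)-P(\alpha+\epsilon)$. For $|\alpha-m|\le\sqrt\epsilon/2$,

$$
\log\frac{P(\alpha+\epsilon)}{P(\alpha-\epsilon)}=D(\alpha)+O(\zeta).
$$

By (12), this vanishes at some $\alpha_*$ with $|\alpha_*-\hat\theta_t|\le K\zeta/(\epsilon t)=O(\epsilon)$. Log-concavity makes $\alpha_*$ a global minimizer of $E$.

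Between $\hat\theta_t$ and $\alpha_*$ we have $|D|\le K\zeta$ and $\min_\pm\ell_t(\alpha\pm\epsilon)\le\ell_t(m)-Z_t$. Hence $|E'|\le K\zeta\mu(m)e^{\ell_t(m)-Z_t}$ there. Using (9) and (12),

$$
E(\hat\theta_t)-E(\alpha_*)\le K\frac\epsilon t\,e^{\ell_t(m)-Z_t}\le K\epsilon^2\mathcal N\Psi(Z_t).
$$

By Lemma 3, every prediction therefore has posterior failure probability at least $\Psi(Z_t)\{1-K\epsilon^2/\mu(m)\}$.

If $G$ holds and $\mu(\theta)\ge16A\epsilon^2$, the Lipschitz property gives $\mu(m)\ge\mu(\theta)/16$. So for a large constant $A'$, the posterior failure probability is at least $\Psi(Z_\tau)\{1-A'\epsilon^2/\mu(\theta)\}_+^2$ on $G$. Take expectations, and let

$$
\nu\propto\big(\sqrt\mu-A'\epsilon^2/\sqrt\mu\big)_+^2.
$$

The normalizing constant is at least $1-4LA'\epsilon^2$, which proves the inequality. The derivative of $(\sqrt\mu-A'\epsilon^2/\sqrt\mu)_+$ is at most $2|(\sqrt\mu)'|$ in modulus, which bounds the Fisher information.

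(ii) A run with ability $\theta$ and shift $U$ is a translate of a run with ability $\theta-U$ and shift $0$. The failure probability is therefore the Bayes risk of the unshifted algorithm under the density $\mu$ of $\theta-U$.

Let $\chi\ge0$ be a fixed smooth function supported in $\Theta_1$ and equal to one on $[-L-2\sigma,L+2\sigma]$. Put $\bar\mu=\mu+A\epsilon^2\chi$, with $A$ large. For a regular history with $|m|\le L+2\sigma$, Lemma 3 gives

$$
\int_{|\vartheta-\hat\theta_\tau|>\epsilon}\mu e^{\ell_\tau}\le\Psi(Z_\tau)\int\bar\mu e^{\ell_\tau}.
$$

Under $\mu$, all other histories lie in $G^c$. Summing over stopped response sequences bounds the risk by $\mathbb P_\mu(G^c)+\int\bar\mu(\vartheta)\,\mathbb E_\vartheta\Psi(Z_\tau)\,d\vartheta$. Now use $\int\bar\mu\le1+K\epsilon^2$ and (14). ∎

**Lemma 5** (Additive approximation). *On $G$, for every $t\ge N_0$,*

$$
|Z_t-W_t|\le R_t:=K\epsilon^2\,\frac{S_t^2+|S_t|V_t+\epsilon^2V_t^2}t.
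$$

*Proof.* Put $\bar\xi_i=m-X_i-z_\circ$ and $\bar V=\sum_{i\le t}|\bar\xi_i|$. Since $|m-\theta|\le K|S_t|/t$, we have $\bar V\le V_t+K|S_t|$.

Suppose that $\phi(y,\xi)$ and $\partial_\xi\phi$ are bounded by $A$, and that $\phi(Y,0)$ has mean zero for $Y\sim\mathrm{Bernoulli}(q)$. Centered functions of a binary variable form a one-dimensional space. Hence $\phi(\cdot,0)=k\,\partial_\xi l(\cdot,0)$ with $|k|\le KA$. Subtracting $k\ell_t'(m)=0$ gives

$$
\Big|\sum_{i\le t}\phi(Y_i,\bar\xi_i)\Big|\le KA\bar V.\tag{15}
$$

Define

$$
\mathcal W(\vartheta)=\ell_t(\vartheta)-s\,\ell_t(\vartheta+u-\epsilon)-(1-s)\,\ell_t(\vartheta+u+\epsilon),
$$

so that $\mathcal W(\theta)=W_t$ and $|\mathcal W''|\le K\epsilon^2t$. The function $\phi=\partial_\xi w$ is centered, by (10) and $r'(0)=0$. Thus (15) yields

$$
|\mathcal W'(\vartheta)|\le K\epsilon^2\big(\bar V+t|\vartheta-m|\big).\tag{16}
$$

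Next take $\phi=l(y,\xi+u+\epsilon)-l(y,\xi+u-\epsilon)-2\epsilon\,\partial_\xi l(y,\xi)$, for which $A=O(\epsilon^3)$. It is centered because $\partial_s\mathsf C(s,z_\epsilon)=0$. So $|D(m+u)|\le K\epsilon^3\bar V$. By (12), the point $m'=\hat\theta_t-u$ satisfies $|m'-m|\le K\epsilon^2\bar V/t$.

Both endpoints $\hat\theta_t\pm\epsilon$ have log-likelihood $\ell_t(m)-Z_t$. Therefore

$$
Z_t=\mathcal W(m')+\ell_t(m)-\ell_t(m')=\mathcal W(m)+O(\epsilon^4\bar V^2/t).
$$

Finally, (16) gives $|\mathcal W(m)-\mathcal W(\theta)|\le K\epsilon^2(\bar V|S_t|+S_t^2)/t$. ∎

The Cauchy–Schwarz inequality gives

$$
V_t^2/t\le2\sum_{i\le t}\sqrt{i/t}\;\xi_i^2.\tag{17}
$$

Suppose $|S_t-M_t|\le K\epsilon^2V_t$ for some $M_t$. Use $|M_t|V_t\le\lambda V_t^2+M_t^2/\lambda$ with a small constant $\lambda$, followed by (17) and (11). This gives

$$
R_t\le K\epsilon^2\frac{M_t^2}t+\frac12\sum_{i\le t}\sqrt{i/t}\;\rho_g(\xi_i).\tag{18}
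$$

### A.3 The tracking loss

Let $\mathbb Q_g$ be the law under which $\theta\sim\nu$ and $Y_t$ has conditional mean $F_g(\xi_t)$. For $g=g_{\rm FC}$, this is the true Bayes model $\mathbb P_\nu$.

**Lemma 6.** *For every query rule and every $N\ge1$,*

$$
\mathcal L_N:=\sum_{t\le N}\Big(1-\tfrac12\sqrt{t/N}\Big)\mathbb E_{\mathbb Q_g}\rho_g(\xi_t)\ \ge\ \gamma\log N-K\epsilon^2.
$$

*Proof.* Expectations are under $\mathbb Q_g$. Let $\bar\theta$ be the method-of-moments estimate for the response function $F_g$ from the first $t-1$ responses, clipped to $\Theta$. By monotonicity, $|\bar\theta-\theta|>x$ forces $|\sum_{i<t}(Y_i-F_g(\xi_i))|\ge cx(t-1)$. As in Kim, Ahn and Min, Azuma's inequality then gives $|\bar\theta-\theta|\le t^{-1/4}/2$ outside an event of probability $Ke^{-c\sqrt t}$.

Let $\check\theta$ be the projection of $X_t+z_\circ$ onto $[\bar\theta-t^{-1/4}/2,\ \bar\theta+t^{-1/4}/2]$. This estimate is bounded. Outside the exceptional event, $(\check\theta-\theta)^2\le\min(\xi_t^2,t^{-1/2})$.

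The van Trees inequality (Gill and Levit, 1995) applies to an absolutely continuous prior that vanishes at the endpoints. It states that the Bayes mean squared error is at least $1/(I_\nu+\bar I)$, where $I_\nu$ is the Fisher information of the prior and $\bar I$ is the average Fisher information of the data. Here $I_\nu\le K$ and

$$
\bar I=\sum_{i<t}\mathbb E\frac{F_g'(\xi_i)^2}{F_g(\xi_i)(1-F_g(\xi_i))}\le\frac{tg^2}v+K\,\mathbb EV_{t-1}.
$$

Since $1/(x+y)\ge1/x-y/x^2$,

$$
\mathbb E\min(\xi_t^2,t^{-1/2})\ge\frac v{g^2t}-\frac{K(1+\mathbb EV_{t-1})}{t^2}.
$$

We also have $\rho_g(\xi)\ge\frac\beta2(1-Kt^{-1/4})_+\min(\xi^2,t^{-1/2})$. This follows from the expansion in (11) when $|\xi|\le At^{-1/4}$, and from $\rho_g\ge c\epsilon^2\xi^2$ otherwise, for a large constant $A$.

Sum with the weights $\omega_t=1-\frac12\sqrt{t/N}-\frac12t^{-1/2}\in[0,1]$. Since $\beta v/(2g^2)=\gamma$,

$$
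\sum_{t\le N}\omega_t\,\mathbb E\rho_g(\xi_t)\ge\gamma\log N-K\epsilon^2-K\epsilon^2\sum_{t\le N}\frac{\mathbb E|\xi_t|}t.
$$

To finish, use $K\epsilon^2|\xi|/t\le\frac12t^{-1/2}\rho_g(\xi)+K'\epsilon^2t^{-3/2}$ and move the $\rho_g$ terms to the left. ∎

**Lemma 7** (Stability of the recursion). *Let $\xi_t$ be predictable and $\zeta_t$ adapted, both bounded by $K$, with*

$$
|\xi_{t+1}|\le|\xi_t-\zeta_t/t|,\qquad \big|\mathbb E[\zeta_t\mid\mathcal F_{t-1}]-H(\xi_t)\big|\le K\epsilon^2(|\xi_t|+1/t).
$$

*Suppose $H(0)=0$ and $H'(0)=1$, with $H'\ge c$ and $|H''|\le K$ on the relevant interval. Then, for all $t$,*

$$
\mathbb Ee^{ct\xi_t^2}\le K,\qquad \mathbb Ee^{cV_t^2/t}\le K,\qquad \mathbb E\exp\Big(c\sum_{i\le t}|\xi_i|^3\Big)\le K.
$$

*Proof.* For $j\in\{2,3\}$ let $\varphi(\xi)=|\xi|^je^{A\xi^2}$. The ratio $H(\xi)/\xi$ is at least $0.9$ near zero and at least $c$ elsewhere. So for a large constant $A$,

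$$
H\varphi'=\frac{H(\xi)}\xi\,(j+2A\xi^2)\,\varphi\ge1.8\,\varphi.
$$

Also $|\varphi'|\le K|\xi|^{j-1}$, $\varphi'^2\le K\varphi$ and $|\varphi''|\le K|\xi|^{j-2}$.

Put $\Phi_t=(t-1)\varphi(\xi_t)$ and $e_t=(|\xi_t|+1/t)^{j-2}/t$. Since $\varphi$ increases with $|\xi|$, Taylor's theorem gives

$$
\Phi_{t+1}-\Phi_t\le\varphi(\xi_t)-\varphi'(\xi_t)\zeta_t+Ke_t.
$$

The conditional mean of the right side is at most $-0.7\varphi(\xi_t)+Ke_t$. By Hoeffding's lemma and $\varphi'^2\le K\varphi$, for a small constant $\lambda$,

$$
\mathbb E\big[e^{\lambda(\Phi_{t+1}-\Phi_t)}\mid\mathcal F_{t-1}\big]\le\exp\{\lambda(-\varphi(\xi_t)/2+Ke_t)\}.
$$

For $j=3$ we have $Ke_t\le|\xi_t|^3/4+K't^{-3/2}$. Iterating and using $\Phi_t\ge0$ proves the third claim.

For $j=2$, use $\varphi(\xi_t)\ge\Phi_t/t$ and Jensen's inequality. The numbers $x_t=\log\mathbb Ee^{\lambda\Phi_t}$ then satisfy $x_1=0$ and $x_{t+1}\le(1-\frac1{2t})x_t+K/t$, so they are bounded. This proves the first claim.

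By (17), $V_t^2/t$ is bounded by a combination of the variables $i\xi_i^2$ with nonnegative weights of total at most 4. Jensen's inequality gives the second claim. ∎

For the recursion (6), the projection can only reduce $|\xi_{t+1}|$. Lemma 7 therefore applies with $\zeta_t=(Y_t-q)/g$ and $H=(F-q)/g_{\rm FC}$. Define

$$
\Delta_t(y,\xi)=C-w(y,\xi)+\frac\beta2\Big[t\Big(\xi-\frac{y-q}{gt}\Big)^2-(t-1)\xi^2\Big].\tag{19}
$$

For the same reason, the brackets have nonnegative partial sums along the recursion. Hence

$$
Ct-W_t\le\sum_{i\le t}\Delta_i(Y_i,\xi_i).\tag{20}
$$

**Lemma 8** (One-step cancellation). *We have $|\Delta_t(y,\xi)|\le K\epsilon^2(|\xi|+1/t)$. Let $Y\sim p_\xi$. Then $\mathbb E\Delta_t(Y,\xi)$ for $g=g_{\rm FC}$, and $\log\mathbb Ee^{\Delta_t(Y,\xi)}$ for $g=g_{\rm FB}$, are equal to*

$$
\gamma(g)/t+O\big(\epsilon^2(|\xi|^3+t^{-3/2})\big).
$$

*Proof.* Expanding the square gives $\Delta_t=C-w+\frac\beta2\xi^2+k(y)$, where

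$$
k(y)=-\frac\beta g(y-q)\xi+\frac{\beta(y-q)^2}{2g^2t}.
$$

The first claim follows from $w(y,0)=C$ and Lemma 1. Below we use $|\xi|/t\le|\xi|^3+t^{-3/2}$, and $\simeq$ denotes equality up to the stated error.

For $g=g_{\rm FC}$, (10) and (11) give $\mathbb E[C-w]=\rho_g(\xi)\simeq\frac\beta2\xi^2$. Also $\mathbb Ek(Y)\simeq-\beta\xi^2+\gamma/t$. The quadratic terms cancel.

For $g=g_{\rm FB}$, we have $\beta=a-a^2v/\tilde g^2$ and $\beta/g=a/\tilde g$. By (10),

$$
\log\mathbb Ee^{\Delta_t}=r(\xi)+\tfrac\beta2\xi^2+\log\mathbb E_{\tilde p_\xi}e^{k(Y)}.
$$

Under $\tilde p_\xi$, the mean of $k(Y)$ is $\simeq-a\xi^2+\gamma/t$ and its variance is $\simeq a^2v\xi^2/\tilde g^2$. The remainder in the cumulant expansion is $O(\max|k|^3)\simeq0$. The total coefficient of $\xi^2$ is therefore

$$
\frac a2+\frac\beta2-a+\frac{a^2v}{2\tilde g^2}=0.\qquad\blacksquare
$$

## B Proofs of Results in Section 4.1 (Fixed-Budget Setting)

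Throughout this section $g=g_{\rm FB}$.

### B.1 Proof of Theorem 1

The claim is immediate if $T>2n$. It is enough to treat $n\le T\le2n$. Indeed, a shorter correct test could be padded to $\lceil n\rceil$ questions. The claim for that test would give $\log n\le K$, which is false for small $\epsilon_0$.

**Step 1. An exponential moment.** Let $\eta=\eta(b)\in[1,4]$ and $J=b-W_T-R_T$. Log-convexity gives $\Psi(x)\ge\delta e^{\eta(b-x)}$. By Lemmas 4(i) and 5, $\mathbb E_\nu[e^{\eta J};G]\le1+K\epsilon^2$. Since $J\le K\epsilon^2n$ always, (14) lets us remove $G$:

$$
\mathbb E_\nu e^{\eta J}\le1+K\epsilon^2.
$$

**Step 2. Change of measure.** Let

$$
\mathcal D=\sum_{t\le T}\mathbb E_{\mathbb Q_g}d\big(F_g(\xi_t)\mid F(\xi_t)\big)
$$

be the divergence of $\mathbb Q_g$ from $\mathbb P_\nu$ up to time $T$. Jensen's inequality gives $\eta\,\mathbb E_{\mathbb Q_g}J\le\mathcal D+K\epsilon^2$. As $\eta\ge1$, also $\mathbb E_{\mathbb Q_g}J\le\mathcal D+K\epsilon^2$. By (10),

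$$
\mathbb E_{\mathbb Q_g}[CT-W_T]-\mathcal D=\sum_{t\le T}\mathbb E_{\mathbb Q_g}\rho_g(\xi_t).
$$

**Step 3. The remainder.** Under $\mathbb Q_g$, the process $M_T=\sum_{t\le T}(Y_t-F_g(\xi_t))\psi'(z_\circ+\xi_t)$ is a martingale with $\mathbb EM_T^2\le KT$. By Lemma 1, $|S_T-M_T|\le K\epsilon^2V_T$. Combining (18) with Step 2 gives

$$
CT\ge b+\mathcal L_T-K\epsilon^2.\tag{21}
$$

Apply Lemma 6 and divide by $C\asymp\epsilon^2$. ∎

### B.2 Proof of Theorem 2

Let $n\le T\le2n$ and put $x=CT-\gamma\log T\asymp\epsilon^2T$. By (9), $\eta=\eta(x)$ satisfies $1\le\eta\le1+K/(\epsilon^2T)\le K$. Define

$$
\Xi=1+\sum_{t\le T}|\xi_t|^3+\frac{S_T^2+V_T^2}T.
$$

**Step 1. Linearizing $\log\Psi$.** Work on $G$, where $Z_T\asymp\epsilon^2T$. We have $|W_T-CT|\le K\epsilon^2V_T$ and $|S_T|,V_T\le KT$. Lemma 5 therefore gives $|Z_T-x|\le K\epsilon^2(|S_T|+V_T+\log T)$.

By (9), the second-order Taylor remainder of $\log\Psi$ at $x$ is at most

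$$
K\frac{(Z_T-x)^2}{(\epsilon^2T)^2}\le\frac{K\Xi}T\le K\epsilon^2\Xi.
$$

Also $R_T\le K\epsilon^2\Xi$. Writing $\Delta_t=\Delta_t(Y_t,\xi_t)$ and using (20),

$$
\Psi(Z_T)\le\Psi(x)\exp\Big\{\eta\sum_{t\le T}\Delta_t-\eta\gamma\log T+K\epsilon^2\Xi\Big\}.
$$

**Step 2. Tilting.** Let $\Gamma_t(\lambda)=\log\mathbb E_\theta[e^{\lambda\Delta_t}\mid\mathcal F_{t-1}]$. Then $0\le\Gamma_t''\le K\epsilon^4$, so

$$
\frac d{d\lambda}\frac{\Gamma_t(\lambda)}\lambda=\lambda^{-2}\int_0^\lambda y\,\Gamma_t''(y)\,dy\le K\epsilon^4.
$$

Hence $\Gamma_t(\eta)\le\eta\Gamma_t(1)+K\epsilon^2/T$. Lemma 8 now gives $\sum_{t\le T}\Gamma_t(\eta)\le\eta\gamma\log T+K\epsilon^2\Xi$.

Define a probability measure by $d\mathbb Q/d\mathbb P_\theta=\exp\sum_{t\le T}\{\eta\Delta_t-\Gamma_t(\eta)\}$. Step 1 yields

$$
\mathbb E_\theta[\Psi(Z_T);G]\le\Psi(x)\,\mathbb E_{\mathbb Q}e^{K\epsilon^2\Xi}.
$$

**Step 3. Bounding the last expectation.** By the first claim of Lemma 8, the conditional mean of $Y_t$ under $\mathbb Q$ is $F(\xi_t)+O(\epsilon^2(|\xi_t|+1/t))$. So Lemma 7 applies under $\mathbb Q$. Moreover, $S_T$ differs by $O(\epsilon^2(V_T+\log T))$ from a $\mathbb Q$-martingale with bounded increments.

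The inequalities of Azuma and Hölder give $\mathbb E_{\mathbb Q}e^{c\Xi}\le K$. Jensen's inequality then gives $\mathbb E_{\mathbb Q}e^{K\epsilon^2\Xi}\le e^{K'\epsilon^2}$.

**Step 4. Choosing the budget.** By Lemma 4(ii), the failure probability is at most $(1+K\epsilon^2)\Psi(x)+K\epsilon^4\delta$. Take $T=\lceil(b+\gamma\log n+B\epsilon^2)/C\rceil$, which lies in $[n,2n]$ for small $\epsilon_0$. Then $x\ge b+B\epsilon^2-\gamma\log2$. Since $\Psi(b+y)\le\delta e^{-y}$ for $y\ge0$, the algorithm is correct when $B$ is a large enough constant. ∎

## C Proofs of Results in Section 4.2 (Fixed-Confidence Setting)

Throughout this section $g=g_{\rm FC}$.

### C.1 Proof of Theorem 3

We may assume $\mathbb E_\nu\tau\le2n$. Continue the test until $\tau'=\max(\tau,N_0)$ without changing its prediction. Let $\mathcal E=\{\tau<N_0\}$.

**Step 1. Convexity.** Let $\eta=\eta(b)\ge1$. On $G\cap\mathcal E$ we have $Z_{\tau'}\le b/2$ by (13). So on $G$,

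$$
\Psi(Z_{\tau'})/\delta\ge e^{\eta(b-Z_{\tau'})}\ge1+\eta\Big(b-Z_{\tau'}+\frac{b^2}8\mathbf 1_{\mathcal E}\Big).
$$

Lemmas 4(i) and 5, together with (14), give

$$
\mathbb E_\nu\Big[b-W_{\tau'}-R_{\tau'}+\frac{b^2}8\mathbf 1_{\mathcal E};\ G\Big]\le K\epsilon^2.\tag{22}
$$

The conditional mean of $w(Y_t,\xi_t)$ is an average of two Kullback–Leibler divergences, so it is nonnegative. Hence $-W_{\tau'}$ is bounded above by the modulus of its martingale part, whose second moment is at most $K\epsilon^4n$. By Cauchy–Schwarz and (14), inequality (22) also holds without the restriction to $G$.

**Step 2. Wald's identity.** By (10) and optional stopping,

$$
\mathbb E_\nu W_{\tau'}=C\,\mathbb E_\nu\tau'-\mathbb E_\nu\sum_{t\le\tau'}\rho_g(\xi_t),\qquad \mathbb E_\nu S_{\tau'}^2\le Kn.
$$

Apply (18) at time $\tau'$ with $M=S$. Since $\tau'\ge N_0$ and $\rho_g\ge0$,

$$
\sum_{t\le\tau'}\rho_g(\xi_t)-R_{\tau'}\ge\sum_{t\le N_0}\Big(1-\tfrac12\sqrt{t/N_0}\Big)\rho_g(\xi_t)-K\epsilon^2\frac{S_{\tau'}^2}{N_0}.
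$$

Therefore $C\,\mathbb E_\nu\tau'\ge b+\mathcal L_{N_0}+\frac{b^2}8\mathbb P_\nu(\mathcal E)-K\epsilon^2$.

**Step 3. Removing the padding.** We have $\tau\ge\tau'-N_0\mathbf 1_{\mathcal E}$, and $CN_0\le b^2/8$ by (13). Thus

$$
C\,\mathbb E_\nu\tau\ge b+\mathcal L_{N_0}-K\epsilon^2.\tag{23}
$$

Lemma 6 and $\log N_0\ge\log n-K$ finish the proof. ∎

### C.2 Proof of Theorem 4

**Step 1. Correctness.** On $G$, (13) shows that $\tau>N_0$ and

$$
Z_{\tau-1}<b+B\epsilon^2\le Z_\tau.
$$

Hence $\Psi(Z_\tau)\le\delta e^{-B\epsilon^2}$ on $G$. Lemma 4(ii) gives correctness for a large constant $B$.

**Step 2. Overshoot.** Fix $\theta\in\Theta_1$. On $G$, Lemma 5 and $|w|\le K\epsilon^2$ give

$$
W_\tau\le b+K\epsilon^2+R_{\tau-1}\le b+K\epsilon^2\Big(1+\frac{\max_{t\le N_1}S_t^2+V_{N_1}^2}{N_0}\Big).
$$

The last fraction has bounded mean, by Doob's inequality and Lemma 7. On $G^c$ use $W_\tau\le K\epsilon^2n$ and (14). Thus $\mathbb E_\theta W_\tau\le b+K\epsilon^2$.

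**Step 3. Expected length.** By (20), optional stopping, and Lemmas 7 and 8,

$$
C\,\mathbb E_\theta\tau\le\mathbb E_\theta W_\tau+\sum_{t\le N_1}\Big\{\frac\gamma t+K\epsilon^2\big(\mathbb E_\theta|\xi_t|^3+t^{-3/2}\big)\Big\}\le b+\gamma\log n+K\epsilon^2.
$$

This bound is uniform on $\Theta_1$, so it also holds after averaging over $U$. ∎

## D Comparison with Fisher Tracking: Proof of Theorem 5

Put $d_0=z_*-z_\circ=O(\epsilon^2)$.

**Upper bound.** Use the prediction and stopping rules of `LIT-Q`. The recursion now tracks $\xi_t^*=\xi_t-d_0$. Lemma 7 applies to $\xi_t^*$ with $H(\xi)=\{f(z_*+\xi)-f(z_*)\}/f'(z_*)$. Define $V_t^*$, $W_t^*$ and $\Xi^*$ using $\xi^*$ in place of $\xi$. Two estimates change.

First, $V_t\le V_t^*+K\epsilon^2t$ and $W_t^*=\mathcal W(\theta-d_0)$. By Lemma 5 and (16), on $G$ and for $t\ge N_0$,

$$
|Z_t-W_t^*|\le R_t+K\epsilon^4(V_t+|S_t|+\epsilon^2t)\le K\epsilon^2\Big\{\frac{S_t^2+V_t^{*2}}t+\epsilon^4t\Big\}.
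$$

Second, let $\Delta_t^*$ be (19) evaluated at $(Y_t,\xi_t^*)$, with $(q,g)$ inside the bracket replaced by $(f(z_*),f'(z_*))$. Then (20) holds for $W^*$ and $\Delta^*$. Each of $q$ and $g$ has changed by $O(\epsilon^2)$, and the mean of $Y_t$ is $F(\xi_t^*)+O(\epsilon^2)$. Hence Lemma 8 holds for $\Delta_t^*$ with an additional error $O(\epsilon^4(|\xi_t^*|+1/t))$. Over a horizon $N\asymp n$, these errors sum to at most

$$
K\epsilon^4(V_N^*+\log N)\le K\epsilon^2\big(1+V_N^{*2}/N+\epsilon^4n\big).
$$

With these estimates, Appendix B.2 applies with $\Xi^*+\epsilon^4n$ in place of $\Xi$. It bounds the failure probability by $\Psi(x)e^{K\epsilon^2(1+\epsilon^4n)}+K\epsilon^4\delta$, so $K(1+\epsilon^4n)$ extra questions suffice. In Appendix C.2 correctness is unchanged, and Steps 2 and 3 give $C\,\mathbb E_\theta\tau\le b+\gamma\log n+K\epsilon^2(1+\epsilon^4n)$. Since $\epsilon^4n\asymp\epsilon^2\log(1/\delta)$, the upper bound follows from Theorems 1 and 3.

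**Lower bound.** Lengths above $2n$ satisfy the claim trivially. Otherwise, (21) or (23) shows that $C$ times the length is at least $b+\mathcal L_N-K\epsilon^2$, for some $N\asymp n$.

Under $\mathbb Q_g$, the mean response equals $f(z_*)$ at $\xi=d_1:=d_0g_{\rm FC}/g$. For $\theta\in\Theta$ and every $U$, the corresponding question lies in the projection interval. Lemma 7 therefore applies to $\xi_t-d_1$, and gives $\mathbb E_{\mathbb Q_g}\xi_t^2\ge d_1^2/2-K/t$.

By (11), the terms of $\mathcal L_N$ with $t>N/2$ sum to at least $c\epsilon^2nd_0^2-K\epsilon^2$. The remaining terms sum to at least $\mathcal L_{\lfloor N/2\rfloor}\ge\gamma\log n-K\epsilon^2$. Divide by $C$ and compare with Theorems 2 and 4. ∎
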